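# Optimal Monotonic Differentiable Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable sorting operator replaces the sorting permutation by a doubly-stochastic matrix that depends smoothly on the input. Petersen et al. showed that sorting networks can be relaxed monotonically, with error at most $\ell/(16\alpha)$ for $\ell$ layers and an $\alpha$-Lipschitz sigmoid, and that $1/(16\alpha)$ is optimal for two inputs. We study the optimal error for $n$ inputs. If each row of the matrix is $\alpha$-Lipschitz in total variation, we give a monotonic operator with error $\ln n/(8\alpha)$ and prove that it is asymptotically optimal, including the constant. If only each entry is $\alpha$-Lipschitz, we give a monotonic operator with error below $1/(2\alpha)$ for all $n$. This is within a factor of two of the optimum. On the means of the $k$ largest and $k$ smallest inputs, its worst-case error is exactly optimal for every $n$.

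## 1 Introduction

Training a model from ordering information requires gradients to pass through a sorting step. A common approach [2–4] computes a relaxed permutation matrix $P(x)$ and uses $P(x)x$ in place of the sorted vector. Petersen et al. [1] identified two requirements for such a relaxation. Every output should be non-decreasing in every input, and the outputs should stay uniformly close to the sorted values.

Their monotonic differentiable sorting networks meet both requirements, but the error accumulates over the layers. It is of order $n$ for the odd-even network and of order $\log^2 n$ for the bitonic network. Any bounded error can be reduced by making the relaxation steeper, so the meaningful question is how small the error can be at a given steepness. In [1], this is answered for a single swap.

In this work, we address the question for $n$ inputs by relaxing all $n$ wires at once. The Lipschitz constant of a sigmoid has two natural extensions to matrices, one for rows and one for entries, and they lead to different answers.

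**Contributions.** At row-wise steepness $\alpha$, we show that the optimal error is $(1+o(1))\ln n/(8\alpha)$ (Theorem 8). At entry-wise steepness $\alpha$, we show that the error need not grow with $n$, and we extend the optimal constant $1/16$ of [1] to $(1-1/n)^2/4$ for top-$k$ and bottom-$k$ means (Theorem 10). Both operators are monotonic, while the corresponding lower bounds also cover non-monotonic operators. As a by-product, we determine the leading constant in the approximation–smoothness trade-off for soft-max functions (Corollary 13).

## 2 Related Work

Relaxations of sorting have been built from row-stochastic matrices [3], optimal transport [4], projections onto the permutahedron [5], and sorting networks [2]. Our starting point is the analysis of monotonicity and error in [1].

Kim et al. [6] remove the accumulation of error by using hard swaps in the forward pass and soft swaps in the backward pass. Their error-free permutation matrix is discontinuous in the input, so it has no finite steepness.

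Struski et al. [7] obtain doubly-stochastic matrices as differences of consecutive soft top-$k$ selections and prove convergence at zero temperature. We use the same differencing. Bao et al. [8] analyze a related smoothing of individual order statistics. Log-sum-exp relaxations of top-$k$ sums appear in [9, 10], and Paulus et al. [11] use them for sorting. These relaxations underlie our first operator, whose largest output is the mellowmax [12]. What we add is a matrix that reproduces the outputs, a steepness bound independent of $k$ and $n$, and optimality.

Epasto et al. [13] study the maximum alone, without requiring monotonicity. They show that the best $(\ell_\infty,\ell_1)$-Lipschitz constant at error $\delta$ is $\Theta(\log n/\delta)$, with a gap between the constants. For $1$-smooth convex approximations of the maximum, Samakhoana and Grimmer [14] place the optimal error asymptotically between $0.407\ln n$ and $0.5\ln n$.

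Goldberg et al. [15] show that projection onto the capped simplex, which extends sparsemax [16], is a nearly optimal Lipschitz rule for selecting $k$ items. They also note that these selections are nested in $k$. Our second operator is built from these projections.

## 3 Background: Monotonic Sorting Networks

A sorting network is a fixed sequence of layers of conditional swaps. The odd-even network has $n$ layers. The bitonic network, for $n$ a power of two, has $\log_2 n\,(1+\log_2 n)/2$ layers.

Let $f:\mathbb R\to[0,1]$ be a sigmoid with $f(-t)=1-f(t)$. The relaxed swap sends $(a,b)$ to the soft maximum $af(a-b)+bf(b-a)$ and the soft minimum $af(b-a)+bf(a-b)$. It is monotonic if $tf(-t)$ is non-decreasing, and its error is then $\epsilon=\lim_{t\to\infty}tf(-t)$. The product of the swap matrices is the matrix $P(x)$ of the network.

A network with $\ell$ layers has error at most $\epsilon\ell$ [1, Thm. 9]. Among $\alpha$-Lipschitz sigmoids with monotonic swaps, the smallest $\epsilon$ is $1/(16\alpha)$ [1, Thm. 10]. It is attained by

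$$
f_{\mathcal O}(t)=\begin{cases}\frac12+\alpha t,&0\le \alpha t\le\frac14,\\[2pt] 1-\frac1{16\alpha t},&\alpha t>\frac14,\end{cases}
\qquad f_{\mathcal O}(-t)=1-f_{\mathcal O}(t).
$$

**Notation.** Throughout, $n\ge2$ and $\alpha>0$. We write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted entries of $x\in\mathbb R^n$, and $T_k(x)=x_{(1)}+\dots+x_{(k)}$. The $i$-th unit vector is $u_i$, and $\mathbf 1_k=u_1+\dots+u_k$, with $\mathbf 1=\mathbf 1_n$. Finally, $\operatorname{osc}(h)=\max_i h_i-\min_i h_i$.

## 4 Optimal Monotonic Differentiable Sorting

Section 4.1 develops the general tools and the lower bounds. Section 4.2 applies them to two concrete operators.

### 4.1 Theory

**Definition 1 (Relaxed Sorting Operator).** A relaxed sorting operator is a map $P$ from $\mathbb R^n$ to the doubly-stochastic $n\times n$ matrices. Its output is $S(x)=P(x)x$. It is *monotonic* if each $S_k$ is non-decreasing in each input. We define

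$$
\operatorname{err}(P)=\sup_x\max_k|S_k(x)-x_{(k)}|,\qquad
\operatorname{err}_k(P)=\sup_x\Big(T_k(x)-\sum_{j\le k}S_j(x)\Big),
$$

$$
\operatorname{err}_{\rm mean}(P)=\max_{1\le k<n}\frac{\operatorname{err}_k(P)}{\min(k,n-k)}.
$$

The first quantity is the error considered in [1]. Since $S$ preserves sums, the last is the worst error in the mean of the $k$ largest or the $k$ smallest values, over all $k$. In particular, $\operatorname{err}_1\le\operatorname{err}_{\rm mean}\le\operatorname{err}$.

**Definition 2 (Steepness).** $P$ is *row-wise $\alpha$-Lipschitz* if

$$
\Big|\sum_{i\in B}\big(P_{ki}(x)-P_{ki}(y)\big)\Big|\le\alpha\operatorname{osc}(x-y)
$$

for all $x,y,k$ and all $B\subseteq\{1,\dots,n\}$. It is *entry-wise $\alpha$-Lipschitz* if this holds for all singletons $B$.

For a single swap, both conditions say exactly that $f$ is $\alpha$-Lipschitz. The row-wise condition says that each row moves by at most $2\alpha\operatorname{osc}(x-y)$ in $\ell_1$. Replacing $P(x)$ by $P(\beta x)$, with inverse temperature $\beta>0$, multiplies $\alpha$ by $\beta$ and divides all errors by $\beta$.

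We will design the output first and recover the matrix from it. Call $S:\mathbb R^n\to\mathbb R^n$ *admissible* if it is $C^1$, monotonic, invariant under permutations of its input, and satisfies

$$
S(0)=0,\qquad S(x+c\mathbf 1)=S(x)+c\mathbf 1,\qquad \sum_kS_k(x)=\sum_ix_i .
$$

The matrix is an average along a ray, as in Hadamard's lemma or integrated gradients [17].

**Lemma 3 (From Outputs to Matrices).** Let $S$ be admissible with Jacobian $J$. Then

$$
P(x)=\int_0^1J(sx)\,ds \tag{1}
$$

is a monotonic relaxed sorting operator with output $S$. If $J$ is row-wise or entry-wise $L$-Lipschitz, then $P$ is $L/2$-Lipschitz in the same sense.

*Proof.* Monotonicity makes $J$ non-negative. The shift rule makes its rows sum to one, and sum preservation does the same for its columns. Hence $P(x)$ is doubly-stochastic. Moreover, $P(x)x=\int_0^1\frac{d}{ds}S(sx)\,ds=S(x)$. The last claim follows from $\int_0^1L\operatorname{osc}(sx-sy)\,ds=\frac L2\operatorname{osc}(x-y)$. ∎

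Monotonicity also lets us read off the error from inputs with two distinct values.

**Lemma 4 (Worst-Case Inputs).** For admissible $S$,

$$
\sup_x\big(x_{(k)}-S_k(x)\big)=\lim_{M\to\infty}\big(M-S_k(M\mathbf 1_k)\big),\qquad
\sup_x\big(S_k(x)-x_{(k)}\big)=\lim_{M\to\infty}S_k(M\mathbf 1_{k-1}).
$$

*Proof.* Both $M-S_k(M\mathbf 1_k)=-S_k(M\mathbf 1_k-M\mathbf 1)$ and $S_k(M\mathbf 1_{k-1})$ are non-decreasing in $M$. They are errors at particular inputs, which gives "$\ge$". For "$\le$", we may assume that $x$ is sorted. For $M\ge\operatorname{osc}(x)$, we then have, coordinate-wise,

$$
(x_{(k)}-M)\mathbf 1+M\mathbf 1_k\ \le\ x\ \le\ x_{(k)}\mathbf 1+M\mathbf 1_{k-1}.
$$

Apply $S_k$ and use the shift rule. ∎

We now turn to lower bounds. As in the classical lower bound for prediction with expert advice [18], we test against a random input. Let $Z$ be a standard Gaussian vector, and let $m_r$ be the expected maximum of $r$ independent standard Gaussians. It is known that $m_r/\sqrt{2\ln r}\to1$ [18, Appendix A].

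**Lemma 5 (Gaussian Inputs).** If $p:\mathbb R^n\to\mathbb R^n$ satisfies $\|p(x)-p(y)\|_1\le c\|x-y\|_\infty$, then $\mathbb E\langle p(\sigma Z),Z\rangle\le c\sigma$ for all $\sigma\ge0$.

*Proof.* The case $\sigma=0$ is clear. By Rademacher's theorem, the derivative $Dp$ exists almost everywhere. Where it exists, $h^\top Dp\,h\le\|Dp\,h\|_1\le c$ for every $h\in\{-1,1\}^n$. Averaging over $h$ gives $\operatorname{tr}Dp\le c$. Gaussian integration by parts, which is valid for Lipschitz functions, yields

$$
\mathbb E\langle p(\sigma Z),Z\rangle=\sigma\,\mathbb E\operatorname{tr}Dp(\sigma Z)\le c\sigma. \qquad ∎
$$

**Theorem 6 (Lower Bounds).** Let $P$ be a relaxed sorting operator, monotonic or not.

(i) If $P$ is row-wise $\alpha$-Lipschitz, then $\operatorname{err}_k(P)\ge k\,m_{\lfloor n/k\rfloor}^2/(16\alpha)$ for all $k$.

(ii) If $P$ is entry-wise $\alpha$-Lipschitz, then $\operatorname{err}_1(P)\ge(1-1/n)^2/(4\alpha)$.

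*Proof.* (i) Since $\operatorname{osc}(h)\le2\|h\|_\infty$, Lemma 5 applies to each row with $c=4\alpha$. Thus $\mathbb E S_j(\sigma Z)\le4\alpha\sigma^2$ for every $j$. Put $m=m_{\lfloor n/k\rfloor}$. Taking the maximum in each of $k$ disjoint blocks of coordinates shows that $\mathbb E T_k(Z)\ge km$. Therefore

$$
\operatorname{err}_k(P)\ge k(\sigma m-4\alpha\sigma^2),
$$

and we choose $\sigma=m/(8\alpha)$.

(ii) This is the two-point argument of [1, 15]. Choose $i$ with $P_{1i}(0)\le1/n$. For $t>0$,

$$
t-S_1(tu_i)=t\big(1-P_{1i}(tu_i)\big)\ge t(1-1/n-\alpha t).
$$

Take $t=(1-1/n)/(2\alpha)$. ∎

**Discussion.** For $k=1$, these bounds use only the row of the maximum. The task is to match them while producing all $n$ rows, keeping the column sums equal to one, and preserving monotonicity.

### 4.2 Sorting Operators

Both constructions smooth the sums $T_k$, take consecutive differences, and apply Equation 1.

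**Symmetric Polynomials.** Let $e_k$ be the $k$-th elementary symmetric polynomial in $n$ variables, with $e_0=1$, and let $R_k=e_k/e_{k-1}$. We use two classical inequalities for $a,b\in(0,\infty)^n$.

- *Marcus–Lopes* [19]: $R_k(a+b)\ge R_k(a)+R_k(b)$ for $1\le k\le n$.
- *Newton* [20]: $R_k(a)/R_k(\mathbf 1)$ is non-increasing in $k$.

As $R_k$ is positive and homogeneous of degree one, the first inequality shows that it is increasing and concave. With $\exp$ applied entry-wise, define

$$
S^{\mathcal E}_k(x)=\ln\frac{R_k(\exp x)}{R_k(\mathbf 1)},\qquad\text{where } R_k(\mathbf 1)=\frac{n-k+1}{k}.
$$

The partial sums telescope:

$$
\sum_{j\le k}S_j^{\mathcal E}(x)=\ln e_k(\exp x)-\ln\binom nk. \tag{2}
$$

The case $k=n$ is sum preservation, and homogeneity gives the shift rule. Hence $S^{\mathcal E}$ is admissible.

Bounding the curvature of two consecutive partial sums separately would lose a factor of order $\min(k,n-k+1)$. The next lemma avoids this loss.

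**Lemma 7 (Curvature at Every Rank).** The Jacobian of $S^{\mathcal E}$ is row-wise $\frac14$-Lipschitz.

*Proof.* Fix $x$ and $k$. Let $\pi$ and $H$ be the gradient and Hessian of $S_k^{\mathcal E}$ at $x$. Then $\pi$ is a probability vector. Write

$$
V(h)=\sum_i\pi_ih_i^2-\Big(\sum_i\pi_ih_i\Big)^2 .
$$

The function $g(t)=\exp S^{\mathcal E}_k\big(x+\ln(\mathbf 1+th)\big)$ is a positive multiple of $R_k$ along a line, so it is concave near $t=0$. Differentiating twice gives

$$
0\ge g''(0)/g(0)=h^\top Hh-V(h).
$$

Next, $e_j(1/y_1,\dots,1/y_n)=e_{n-j}(y)/e_n(y)$ implies $S^{\mathcal E}_k(x)=-S^{\mathcal E}_{n+1-k}(-x)$. So $S^{\mathcal E}_{n+1-k}$ has gradient $\pi$ and Hessian $-H$ at $-x$. Applying the same argument there, we obtain

$$
|h^\top Hh|\le V(h)\qquad\text{for all }h .
$$

If $\operatorname{osc}(v),\operatorname{osc}(h)\le1$, then $V(v),V(h)\le\frac14$. By polarization,

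$$
4|v^\top Hh|\le V(v+h)+V(v-h)=2V(v)+2V(h)\le1 .
$$

Take $v$ to be the indicator vector of $B$. By scaling, the derivative of $\sum_{i\in B}J_{ki}$ in any direction $h$ is at most $\operatorname{osc}(h)/4$ in absolute value. Integrating along a segment completes the proof. ∎

Let $P^{\mathcal E}$ be the operator obtained from $S^{\mathcal E}$ by Equation 1, at inverse temperature $\beta=8\alpha$.

**Theorem 8 (Optimal Error at Row-Wise Steepness).** $P^{\mathcal E}$ is monotonic, $C^\infty$, and row-wise $\alpha$-Lipschitz, and its outputs are in non-increasing order. It satisfies

$$
\operatorname{err}(P^{\mathcal E})=\frac{\ln n}{8\alpha},\qquad
\operatorname{err}_k(P^{\mathcal E})\le\frac1{8\alpha}\ln\binom nk .
$$

As $n\to\infty$, every row-wise $\alpha$-Lipschitz relaxed sorting operator has error at least $(1-o(1))\ln n/(8\alpha)$. The bound on $\operatorname{err}_k$ is likewise optimal up to a factor $1+o(1)$ whenever $k=o(n)$.

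*Proof.* Monotonicity and the steepness $\beta/8=\alpha$ follow from Lemmas 3 and 7. Smoothness follows by differentiating under the integral, and the order of the outputs is Newton's inequality.

We compute the errors at $\beta=1$. As $M\to\infty$, comparing leading terms gives

$$
R_k(\exp(M\mathbf 1_k))\sim \exp(M)/k,\qquad R_k(\exp(M\mathbf 1_{k-1}))\to n-k+1 .
$$

Lemma 4 therefore yields the tight bounds

$$
-\ln(n-k+1)\le S_k^{\mathcal E}(x)-x_{(k)}\le\ln k .
$$

So the error is $\ln n$. Since $e_k(\exp x)\ge\exp T_k(x)$, Equation 2 gives $\operatorname{err}_k\le\ln\binom nk$. Dividing by $\beta$ proves both formulas.

Optimality follows from Theorem 6(i). Indeed, $\operatorname{err}\ge\operatorname{err}_1$, and for $k=o(n)$ we have $k\,m_{\lfloor n/k\rfloor}^2\sim2k\ln(n/k)\sim2\ln\binom nk$. ∎

**Quadratic Regularization.** Under the entry-wise condition, the logarithm can be removed. For $0\le k\le n$, let $\Delta_k=\{p\in[0,1]^n:\sum_ip_i=k\}$ and

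$$
\Phi_k(x)=\max_{p\in\Delta_k}\Big(\langle p,x\rangle-\tfrac12\|p\|_2^2\Big)+\frac{k^2}{2n}.
$$

Set $S^{\mathcal Q}_k=\Phi_k-\Phi_{k-1}$. The maximizer $p^{(k)}(x)$ is the Euclidean projection of $x$ onto $\Delta_k$. It is Lipschitz in $x$ and equals $\nabla\Phi_k(x)$. By the optimality conditions, it is the unique point of $\Delta_k$ of the form

$$
p_i^{(k)}=\min\{1,\max\{0,x_i-\tau_k\}\},\qquad\tau_k\in\mathbb R . \tag{3}
$$

The sum of the right-hand sides is non-increasing in the threshold, so $\tau_k<\tau_{k-1}$. Hence $\nabla S_k^{\mathcal Q}=p^{(k)}-p^{(k-1)}\ge0$. Moreover,

$$
\Phi_0=0,\qquad\Phi_n(x)=\sum_ix_i,\qquad\Phi_k(0)=0,\qquad\Phi_k(x+c\mathbf 1)=\Phi_k(x)+kc .
$$

Thus $S^{\mathcal Q}$ is admissible.

**Lemma 9 (Regularity of the Projections).** Each coordinate of $p^{(k)}$, and each entry of the Jacobian $J$ of $S^{\mathcal Q}$, is $(1-1/n)$-Lipschitz with respect to $\operatorname{osc}$. The matrix in Equation 1 is $C^1$.

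*Proof.* Let $N$ be the union of the finitely many sets

$$
\Big\{x:\sum_{j\in A}(x_j-x_i)=m\Big\},
$$

where $A\subseteq\{1,\dots,n\}$, $1\le i\le n$, and $m$ is an integer with $1\le|m|\le n$. Each is empty or a hyperplane that misses the origin. Fix $x\notin N$ and let $A_k=\{j:0<p_j^{(k)}(x)<1\}$.

Suppose that $A_k$ is empty. Then $p^{(k)}$ is the indicator of a set $B$, and $x_j-x_i\ge1$ for $j\in B$, $i\notin B$. These inequalities are strict because $x\notin N$. So $p^{(k)}$ is constant near $x$.

Suppose that $A_k$ is not empty. If $x_i=\tau_k$, then $\sum_{j\in A_k}(x_j-x_i)=\sum_{j\in A_k}p_j^{(k)}$ is a positive integer. If $x_i=\tau_k+1$, the sum equals $\sum_{j\in A_k}(p_j^{(k)}-1)$, a negative integer. Both are excluded by $x\notin N$. So a small perturbation $h$ leaves the clipped coordinates in Equation 3 clipped, and it shifts $\tau_k$ by the mean of $h$ over $A_k$.

Now fix $i$. Let $\nu_k$ be the uniform distribution on $A_k$ if $i\in A_k$, and the point mass at $i$ otherwise. In all cases, $p^{(k)}$ is affine near $x$, and

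$$
Dp_i^{(k)}[h]=\langle u_i-\nu_k,h\rangle,\qquad DJ_{ki}[h]=\langle\nu_{k-1}-\nu_k,h\rangle .
$$

Each of $u_i,\nu_{k-1},\nu_k$ puts mass at least $1/n$ on $i$. Their pairwise total variation distances are therefore at most $1-1/n$, so both derivatives are bounded in absolute value by $(1-1/n)\operatorname{osc}(h)$. Since the maps are Lipschitz and $N$ has measure zero, the first claim follows.

Finally, for every $x$ we have $sx\in N$ for only finitely many $s$. Dominated convergence gives $DP(x)[h]=\int_0^1s\,DJ(sx)[h]\,ds$. As $DJ$ is bounded and locally constant off $N$, a second application shows that this expression is continuous in $x$. ∎

Let $P^{\mathcal Q}$ be the operator obtained from $S^{\mathcal Q}$ by Equation 1, at inverse temperature $\beta=2\alpha/(1-1/n)$.

**Theorem 10 (Dimension-Free Error at Entry-Wise Steepness).** $P^{\mathcal Q}$ is monotonic, $C^1$, and entry-wise $\alpha$-Lipschitz. It satisfies

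$$
\operatorname{err}(P^{\mathcal Q})=\frac{1-1/n}{2\alpha}\max_{1\le k\le n}\Big(1-\frac1{2k}\Big)\Big(1-\frac kn\Big)<\frac{(1-1/n)^2}{2\alpha},
$$

$$
\operatorname{err}_{\rm mean}(P^{\mathcal Q})=\frac{(1-1/n)^2}{4\alpha}.
$$

Among all entry-wise $\alpha$-Lipschitz relaxed sorting operators, it minimizes $\operatorname{err}_{\rm mean}$ for every $n$. It minimizes $\operatorname{err}$ for $n\le4$, and is within a factor of two of the minimum for every $n$.

*Proof.* The first sentence follows from Lemmas 3 and 9. We compute the errors at $\beta=1$. Let $a_k=(1-\frac1{2k})(1-\frac kn)$ and $M\ge1$.

At $x=M\mathbf 1_k$, Equation 3 gives $p^{(k)}=\mathbf 1_k$ and $p^{(k-1)}=(1-\frac1k)\mathbf 1_k$. Thus

$$
M-S_k^{\mathcal Q}(x)=\frac k2-\frac{(k-1)^2}{2k}-\frac{2k-1}{2n}=a_k .
$$

At $x=M\mathbf 1_{k-1}$, we have $p^{(k-1)}=\mathbf 1_{k-1}$, and $p^{(k)}$ spreads one further unit evenly over the remaining coordinates. Thus

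$$
S_k^{\mathcal Q}(x)=\frac{2k-1}{2n}-\frac1{2(n-k+1)}=a_{n+1-k}.
$$

By Lemma 4, the error is $\max_ka_k<1-1/n$.

Using the indicator of the $k$ largest inputs as $p$ in the definition of $\Phi_k$ gives $T_k-\Phi_k\le k(n-k)/(2n)$. Hence $\operatorname{err}_{\rm mean}\le(n-1)/(2n)=a_1$.

Now divide by $\beta$. The value $a_1/\beta=(1-1/n)^2/(4\alpha)$ is the lower bound of Theorem 6(ii), and $\operatorname{err}_1\le\operatorname{err}_{\rm mean}\le\operatorname{err}$. For $n\le4$, direct evaluation gives $\max_ka_k=a_1$. This proves all remaining claims. ∎

For $n=2$ and $t=x_1-x_2$, we have

$$
P^{\mathcal Q}_{11}(x)=\int_0^1\min\{1,\max\{0,\tfrac12+2\alpha st\}\}\,ds=f_{\mathcal O}(t).
$$

The optimal swap of [1] is therefore the first member of this family.

For $n\ge5$, we do not determine the exact minimum of $\operatorname{err}$ under the entry-wise condition. The factor of two disappears asymptotically if smoothness is imposed on the soft top-$k$ sums instead. By Lemma 9, $P^{\mathcal Q}$ satisfies the hypothesis of the following theorem.

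**Theorem 11 (Sharpness for Smooth Top-$k$ Sums).** Let $P$ be a monotonic relaxed sorting operator. Suppose that each $F_k=S_1+\dots+S_k$ is $C^1$, with $|\partial_iF_k(x)-\partial_iF_k(y)|\le2\alpha\operatorname{osc}(x-y)$ for all $i,x,y$. Then $\operatorname{err}(P)\ge(1-o(1))/(2\alpha)$ as $n\to\infty$.

*Proof.* See Appendix A. ∎

## 5 Errors of Other Differentiable Sorting Operators

The operators above are not networks of pairwise swaps. Also, the constant $\alpha$ in [1] refers to one swap, whereas ours refers to the entire matrix. The next theorem shows that the improvement over the standard networks comes neither from this difference nor from slack in the bound $\epsilon\ell$.

**Theorem 12 (Errors of Sorting Networks).** Let $f$ be a sigmoid with monotonic swaps, finite error $\epsilon$, and smallest Lipschitz constant $\alpha$, so that $\epsilon\ge1/(16\alpha)$.

(i) Every sorting network relaxed with $f$ has error at least $\epsilon\lceil\log_2n\rceil$. The bitonic network has error exactly $\epsilon\ell$, and the odd-even network has error at least $\epsilon(n-1)$.

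(ii) For these two networks, $P$ is not entry-wise $\alpha'$-Lipschitz for any $\alpha'<\alpha$.

*Proof.* See Appendix A. ∎

Table 1 evaluates the resulting formulas.

| Operator | Error | $n=2$ | $n=4$ | $n=16$ | $n=32$ | $n=1024$ |
|---|---|---|---|---|---|---|
| Odd-even with $f_{\mathcal O}$ [1] | $\ge(n-1)/16$ | 0.063 | 0.188 | 0.938 | 1.938 | 63.938 |
| Bitonic with $f_{\mathcal O}$ [1] | $\ell/16$ | 0.063 | 0.188 | 0.625 | 0.938 | 3.438 |
| $P^{\mathcal E}$ (row-wise) | $(\ln n)/8$ | 0.087 | 0.173 | 0.347 | 0.433 | 0.866 |
| $P^{\mathcal Q}$ (entry-wise) | $<1/2$ | 0.063 | 0.141 | 0.317 | 0.371 | 0.478 |

*Table 1: Worst-case errors at $\alpha=1$, with lower bounds in the first row. All four operators are monotonic. The two networks have steepness at least $1$ in both senses.*

Our bounds also close the gaps in [13] and [14] asymptotically. Part (ii) below is a Gaussian version of the reduction from expert advice discussed in [14], carried out without loss in the constant.

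**Corollary 13 (Optimal Soft-Max Constants).** Let $\delta>0$ and $n\to\infty$.

(i) Consider maps $p$ from $\mathbb R^n$ to the probability simplex with $\langle p(x),x\rangle\ge x_{(1)}-\delta$ for all $x$. Their least $(\ell_\infty,\ell_1)$-Lipschitz constant is $(1+o(1))\ln n/(2\delta)$.

(ii) Consider differentiable $g$ with $\|\nabla g(x)-\nabla g(y)\|_1\le\|x-y\|_\infty$. The least value of $\sup_x|g(x)-x_{(1)}|$ is $(\frac12+o(1))\ln n$, whether or not convexity is required.

*Proof.* (i) The first row of $P^{\mathcal E}$ with $\alpha=\ln n/(8\delta)$ has Lipschitz constant at most $4\alpha$. Conversely, if the constant is $c$, Lemma 5 gives $\delta\ge\sigma m_n-c\sigma^2$ for all $\sigma\ge0$. Hence $c\delta\ge m_n^2/4$.

(ii) The convex function $S^{\mathcal E}_1+\frac12\ln n$, a shifted log-sum-exp, gives the known upper bound. Conversely, Lemma 5 gives $\frac{d}{d\sigma}\mathbb Eg(\sigma Z)\le\sigma$, so $\mathbb Eg(\sigma Z)-g(0)\le\sigma^2/2$. If $g$ has error $\eta$, the left-hand side is at least $\sigma m_n-2\eta$. Taking $\sigma=m_n$ gives $\eta\ge m_n^2/4$. ∎

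## 6 Conclusion

We extended the optimality theory of monotonic swaps from two inputs to $n$ inputs. The optimal error is asymptotically $\ln n/(8\alpha)$ at row-wise steepness $\alpha$, and it is $\Theta(1/\alpha)$ at entry-wise steepness $\alpha$. Requiring monotonicity does not affect the leading constant in the first case or the order in the second. The exact entry-wise constant for individual outputs remains open for $n\ge5$. All results concern worst-case approximation, and we have not evaluated the operators in training.

## A Additional Proofs

**Proof of Theorem 11.** Assume $E=\operatorname{err}(P)<\infty$. Averaging $S$ over all permutations of its input preserves the hypotheses and does not increase the error. So we may assume that $S$ is permutation invariant.

The gradient $\nabla F_k$ is unchanged when $c\mathbf 1$ is added to the input. Hence $c\mapsto F_k(x+c\mathbf 1)$ is affine, and its slope is $k$ because the error is finite. It follows that $\sum_i\partial_iF_k=k$ and $\partial_iF_k(0)=k/n$.

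Let $D_k=T_k-F_k$, with $D_0=0$. For $k\le j$ and $M>0$,

$$
\frac d{dM}D_k(M\mathbf 1_j)=k-\sum_{i\le j}\partial_iF_k(M\mathbf 1_j)=\sum_{i>j}\partial_iF_k(M\mathbf 1_j)\ge0 . \tag{4}
$$

As $D_k\le kE$, the values $D_k(M\mathbf 1_j)$ increase from $0$ to a finite limit $d_{k,j}$. The derivative in Equation 4 is non-negative, Lipschitz and integrable, so it tends to zero. By symmetry, $\partial_jF_k(M\mathbf 1_j)\to k/j$.

Fix $1\le r<n$. Since $\partial_iF_r(t\mathbf 1_r)\le r/n+2\alpha t$, Equation 4 gives

$$
d_{r,r}\ge\int_0^\infty r\,(1-r/n-2\alpha t)_+\,dt=\frac{r(1-r/n)^2}{4\alpha}. \tag{5}
$$

Next, for $2\le j\le r$, move from $M\mathbf 1_j$ to $M\mathbf 1_{j-1}$ by lowering coordinate $j$. A similar chain of tied inputs is used for the maximum in [14]. This leaves $T_{j-1}$ unchanged and lowers $F_{j-1}$ by at least

$$
\int_0^M\big(\partial_jF_{j-1}(M\mathbf 1_j)-2\alpha t\big)_+\,dt .
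$$

Letting $M\to\infty$ yields $d_{j-1,j-1}\ge d_{j-1,j}+(1-1/j)^2/(4\alpha)$, which also holds trivially for $j=1$. Therefore

$$
E\ge\lim_{M\to\infty}\big(M-S_j(M\mathbf 1_j)\big)=d_{j,j}-d_{j-1,j}\ge d_{j,j}-d_{j-1,j-1}+\frac{(1-1/j)^2}{4\alpha}.
$$

Summing over $j\le r$ and using Equation 5, we obtain

$$
E\ge\frac1{4\alpha}\Big[\Big(1-\frac rn\Big)^2+\frac1r\sum_{j=1}^r\Big(1-\frac1j\Big)^2\Big].
$$

For $r=\lfloor\sqrt n\rfloor$, the bracket tends to $2$. ∎

**Proof of Theorem 12.** A hard layer is $1$-Lipschitz in $\ell_\infty$, and its relaxation differs from it by at most $\epsilon$. Hence all relaxed wire values stay within $\epsilon\ell$ of the hard ones. Consider a swap whose hard inputs differ by an amount tending to infinity. Its matrix tends to the hard one, and it moves each of its two values by $\epsilon+o(1)$ toward the other.

(i) Use the input $Mu_i$ with $M\to\infty$. If the maximum passes through $d_i$ swaps, it loses $\epsilon d_i+o(1)$. Trace these paths backward from the output of the maximum. There are two choices at every swap, and the $n$ paths end at different inputs. So some $d_i\ge\lceil\log_2n\rceil$.

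In the bitonic network, every wire meets a swap in every layer, so $d_i=\ell$. In the odd-even network, a value moves by at most one wire per swap, so some $d_i\ge n-1$.

(ii) We first find an input with distinct entries on which two values of consecutive rank meet in exactly one swap.

- The odd-even network has $\binom n2$ swaps, each of which removes at most one inversion. On the reversed input, every swap must therefore exchange its values, and every pair meets exactly once.
- In the bitonic network, place two values of consecutive rank in different halves. Such values must be compared in any sorting network. Here they can meet only in the final merge, where the two outputs of a swap enter disjoint subnetworks. So they meet exactly once.

Make these two values equal by a non-decreasing relabeling that keeps all other values distinct. Such a relabeling commutes with hard swaps. Call the resulting input $z$, and let $i$ be one of the two tied positions.

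Run the relaxed network on $Mz+su_i$ with $s$ fixed and $M\to\infty$. All swap matrices but one tend to permutation matrices independent of $s$. The remaining swap receives two values with difference $s+c+o(1)$, where $c$ does not depend on $s$. Hence a fixed entry of $P(Mz+su_i)$ converges to $f(s+c)$ for every $s$. If $P$ is entry-wise $\alpha'$-Lipschitz, then $f$ is $\alpha'$-Lipschitz, and so $\alpha'\ge\alpha$. ∎
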